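# Redescending M-estimators of minimax bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive redescendency from Huber's minimax bias criterion. The model distribution on $\mathbb R^d$ is only assumed to have a finite nonsingular covariance matrix, and the error in estimating its mean is measured by the Mahalanobis distance. The Student $t$ M-estimators, with the mean as a limiting case, form a minimal complete class: every location functional is matched or improved by one of them at all contamination levels simultaneously.

We then prove a converse for M-estimators of location and scatter with continuous scores, a bounded location score and a monotone scatter score, under standard nondegeneracy conditions and with the bias taken over all solutions. If $d\ge2$ and the contamination is $0<\eta<1/(d+1)$, the $t$ estimator with $1/\eta-d$ degrees of freedom is the *only* minimax one. If $d=1$, every minimax score redescends. Under smoothness and monotonicity of the weights we find all such scores, and each decays like $1/x$.

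AMS Subject Classification: 62G35, 62C07, 62H12

Keywords: M-estimators; minimax bias; complete class; Student distribution; redescending M-estimators

## 1 Introduction

Let $Q$ be a distribution on $\mathbb R^d$, for instance the empirical distribution of a sample, and write $Q[g]=\int g\,dQ$. An M-estimator of location and scatter (Maronna, 1976) is a solution $(m,V)$, with $V$ positive definite, of

$$Q[\psi(r)\,u]=0,\qquad Q[\chi(r)\,uu^T]=\eta I. \tag{1}$$

Here $y=V^{-1/2}(x-m)$, $r=|y|$, $u=y/r$, and the integrands vanish at $y=0$. The constant $\eta>0$ can be given any value by rescaling $\chi$. The estimator is redescending if $\psi(r)\to0$ as $r\to\infty$. The best known example of this form is

$$\psi(r)=\frac{r}{1+r^2},\qquad \chi(r)=\frac{r^2}{1+r^2},\qquad \eta=\frac1{\nu+d}. \tag{2}$$

Up to the scale of $V$, this is maximum likelihood for the Student distribution with $\nu$ degrees of freedom (Lange *et al.*, 1989; Kent and Tyler, 1991).

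Huber (1964) solved two minimax problems for the contaminated normal model. The variance criterion gives the truncated linear score, and the bias criterion gives the median. Both scores are monotone. Redescenders nevertheless did very well in the simulations of Andrews *et al.* (1972). Their classical optimality properties presuppose a rejection point (Collins, 1976; Hampel *et al.*, 1986).

Shevlyakov, Morgenthaler and Shurygin (2008) asked whether redescendency can be derived instead of imposed, and whether the rejection point can be replaced by decay at infinity. They optimized a variance sensitivity and obtained Smith's estimator on the class of symmetric unimodal densities with a bounded variance. Their criterion is finite only for square integrable scores, so it excludes monotone scores from the start. They left the question of bias aside.

We keep the variance assumption, drop symmetry and unimodality, and return to the bias criterion, whose definition does not refer to the shape of a score. Let $\mathcal P$ be the class of all distributions $P$ on $\mathbb R^d$ with a mean $\mu_P$ and a finite nonsingular covariance matrix $\Sigma_P$. Put

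$$\Delta(m,P)^2=(m-\mu_P)^T\Sigma_P^{-1}(m-\mu_P).$$

A location functional is any map $T$ from distributions to $\mathbb R^d$. Its maximal bias curve is

$$b_T(\varepsilon)=\sup\{\Delta(T(Q),P):\ P\in\mathcal P,\ Q=(1-\varepsilon)P+\varepsilon H\}, \tag{3}$$

where $H$ is an arbitrary distribution. Replacing the condition on $Q$ by $d_{TV}(P,Q)\le\varepsilon$ defines a second curve $\tilde b_T\ge b_T$. Both curves are nondecreasing. For affine equivariant $T$, (3) is the largest Euclidean bias over the bounded variance class $\Sigma_P\preceq I$.

We prove the following.

- The Student estimators form a minimal complete class among all location functionals, for both curves at once (Theorem 1).
- Under conditions (M1)–(M3) of Section 3.1, every M-estimator whose solutions all attain the minimax bias at a level $0<\eta<1/(d+1)$ is redescending (Theorem 2).
- Under the same conditions and for $d\ge2$, that M-estimator must be (2). Minimaxity at one contamination level thus determines both unknown functions $\psi$ and $\chi$ (Theorem 3).
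- For $d=1$, under one further regularity condition, we describe all minimax M-estimators. There are others besides (2), but none has a rejection point (Theorem 4).

The closest earlier work is by Chen and Cherapanamjeri (2023), who studied the same loss on the same class. For $\varepsilon\le1/(6d)$ they constructed, through Helly's theorem, an estimator with bias of order $\sqrt{d\varepsilon}$. For $d>3$ they proved the lower bound $\frac12\sqrt{d\varepsilon/(1-d\varepsilon)}$ and showed that the bias is infinite at $\varepsilon=1/(d+1)$. Our lower bound follows their idea of using distributions on the vertices of a simplex.

For the Euclidean loss with bounded covariance, see Gupta *et al.* (2024) and Chen *et al.* (2024). Breakdown properties of the Student functionals were studied by Dümbgen and Tyler (2005). Adrover (1998) solved a minimax bias problem for M-estimators of scatter at a fixed elliptical model.

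The paper is organized as follows. Section 2 computes the bias curves of the Student estimators and proves their completeness. Section 3 solves the converse problem of finding all minimax scores. Section 4 discusses the scope of the results.

## 2 Maximal Bias

### 2.1 The Student estimators

We use one published result. If $\nu>1$ and $Q(L)<1-(d-q)/(\nu+d)$ for every affine subspace $L$ of dimension $q<d$, then (1) with the scores (2) has a unique solution (Dudley *et al.*, 2009, Theorem 6; for samples, see Kent and Tyler, 1991). This covers every $Q$ with a density.

**Definition.** For $0<\eta\le1/(d+1)$, the *Student functional* $S_\eta(Q)$ is the location part of a solution of (1)–(2), if one exists. Otherwise it is a limit point of $S_{\eta_j}(Q*N(0,I/j))$ as $j\to\infty$. Here $\eta_j=\eta$ if $\eta<1/(d+1)$, and $\eta_j$ increases strictly to $\eta$ if $\eta=1/(d+1)$. The functional $S_0$ is the mean. Where these rules give no value, any value may be used.

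For $0\le p<1$, the inequality $\Delta(m,P)^2\le p/(1-p)$ is equivalent to

$$P[a]^2\le p\,P[a^2]\quad\text{for all functions } a(x)=v^T(x-m). \tag{4}$$

The next lemma establishes an inequality of this form for the Student estimator.

**Lemma 1.** *Let $(m,V)$ solve (1)–(2). Let $G\le Q$ be a measure with finite second moments such that $E=Q-G$ has mass at most $\eta$. Then*

$$G[a]^2\le d\eta\,G[a^2]\quad\text{for all } a(x)=v^T(x-m).$$

PROOF. By homogeneity, let $a=e^Ty$ with $|e|=1$. Put $w=1/(1+r^2)$. Equations (1) and the trace of the second equation give

$$Q[wa]=0,\qquad Q[wa^2]=\eta,\qquad Q[1-w]=d\eta.$$

Since $wa^2\le1-w$, we have

$$E[w]\le\eta-E[wa^2]=G[wa^2].$$

By the Cauchy–Schwarz inequality,

$$E[wa]^2\le E[w]\,E[wa^2]\le G[wa^2]\,E[1-w]$$

and

$$G[(1-w)a]^2\le G[(1-w)a^2]\,G[1-w].$$

Now $G[a]=G[(1-w)a]-E[wa]$. Another application of the Cauchy–Schwarz inequality yields

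$$G[a]^2\le\bigl(G[(1-w)a^2]+G[wa^2]\bigr)\bigl(G[1-w]+E[1-w]\bigr)=d\eta\,G[a^2].\qquad∎$$

### 2.2 A complete class

We call $\sup\{\varepsilon:b_T(\varepsilon)<\infty\}$ the *breakdown point* of $T$ on $\mathcal P$, with $\sup\emptyset=0$.

**Theorem 1.** *Let $d\ge1$.*

1. *For $0\le\varepsilon\le\eta\le1/(d+1)$,*

$$b_{S_\eta}(\varepsilon)^2=\frac{d\eta}{1-d\eta-\varepsilon},\qquad \tilde b_{S_\eta}(\varepsilon)^2=\frac{d\eta+\varepsilon}{1-d\eta-\varepsilon}, \tag{5}$$

*where a zero denominator means infinity. Both curves are infinite for $\varepsilon>\eta$.*

2. *Every location functional $T$ has a breakdown point $\eta\le1/(d+1)$, and for this $\eta$,*

$$b_T(\varepsilon)\ge b_{S_\eta}(\varepsilon),\qquad \tilde b_T(\varepsilon)\ge\tilde b_{S_\eta}(\varepsilon)\qquad\text{for all }\varepsilon.$$

3. *No Student functional dominates another.*

*In particular, for $0<\eta<1/(d+1)$,*

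$$\min_T\,b_T(\eta)^2=\frac{d\eta}{1-(d+1)\eta}. \tag{6}$$

PROOF. We first prove the upper bounds in (5). They are trivial if $\eta=0$ or if the denominator vanishes, so we exclude these cases. Suppose that the equations have a solution.

If $Q=(1-\varepsilon)P+\varepsilon H$, Lemma 1 with $G=(1-\varepsilon)P$ gives (4) with $p=d\eta/(1-\varepsilon)$. If $d_{TV}(P,Q)\le\varepsilon$, take $G=\min(P,Q)$. Both $Q-G$ and $P-G$ have mass at most $\varepsilon$, so

$$|P[a]|\le\sqrt{d\eta\,G[a^2]}+\sqrt{\varepsilon\,(P-G)[a^2]}\le\sqrt{(d\eta+\varepsilon)P[a^2]}.$$

This is (4) with $p=d\eta+\varepsilon$.

Convolution with $N(0,I/j)$ preserves both neighborhoods and the mean, and adds $I/j$ to $\Sigma_P$. If there is no solution at $Q$, the sequence defining $S_\eta(Q)$ is therefore bounded, and its limit points satisfy the same bounds.

For the lower bounds, let $T$ be any functional with $b_T(\eta)<\infty$, where $0<\eta\le1/(d+1)$. We claim that

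$$b_T(\varepsilon)^2\ge\frac{d\eta}{1-d\eta-\varepsilon},\qquad \tilde b_T(\varepsilon)^2\ge\frac{d\eta+\varepsilon}{1-d\eta-\varepsilon}\qquad(0\le\varepsilon<1-d\eta). \tag{7}$$

Let $e_1,\dots,e_d$ be the coordinate vectors. For $p$ slightly larger than $\eta$, put

$$Q_p=(1-dp)\delta_0+p\sum_{j=1}^d\delta_{e_j}.$$

This is an $\eta$-contamination of each $P_j=(Q_p-\eta\delta_{e_j})/(1-\eta)\in\mathcal P$. Under $P_j$, the $j$-th coordinate is a Bernoulli variable with parameter $(p-\eta)/(1-\eta)$. Its mean and variance tend to zero as $p\downarrow\eta$. Since $b_T(\eta)<\infty$, it follows that $T(Q_p)\to0$.

Now consider the models $(Q_p-\varepsilon\delta_0)/(1-\varepsilon)$ and $Q_p-\varepsilon\delta_0+\varepsilon\delta_{e_1}$. The distribution $Q_p$ lies in the gross error neighborhood of the first and in the total variation neighborhood of the second. Under these models the sum of the coordinates is a Bernoulli variable with parameter $dp/(1-\varepsilon)$ and $dp+\varepsilon$, respectively. Letting $p\downarrow\eta$ gives (7).

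If $b_T(1/(d+1))$ were finite, (7) would make $b_T$ unbounded below that level, contrary to monotonicity. So the breakdown point $\eta$ of $T$ is at most $1/(d+1)$. Applying (7) at levels increasing to $\eta$ shows that the right sides of (5) are lower bounds for the squared curves of $T$ on $[0,\eta]$. Beyond $\eta$ both curves of $T$ are infinite. This proves Part 2 once Part 1 is complete.

The upper bounds and (7) prove (5). If $b_{S_\eta}(\eta')$ were finite for some $\eta'>\eta$, then (7) at level $\eta'$ and $\varepsilon=0$ would contradict (5). This completes Part 1. Part 3 holds because both the breakdown point and $b_{S_\eta}(0)$ increase strictly with $\eta$. Finally, (6) follows from (5) and (7). ∎

**Example 1.** *In terms of the degrees of freedom $\nu>1$, the squared bias increases from $d/\nu$ without contamination to $d/(\nu-1)$ at the breakdown point $1/(\nu+d)$. For $d=1$ and $\nu=4$, the bias is at most $0.578$ standard deviations under $20\%$ contamination, and no functional improves on the exact value $1/\sqrt3$.*

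*The bound also holds for finite samples. Take any subsample that contains at least a fraction $1-\eta$ of the observations and has a nonsingular empirical covariance matrix. In the Mahalanobis metric of that subsample, the Student estimate is within $\sqrt{d/(\nu-1)}$ of the subsample mean.*

## 3 Minimax Score Functions

### 3.1 Conditions imposed on $\psi$ and $\chi$

Fix a contamination level $0<\eta<1/(d+1)$ and put $N=1/\eta$, so that $N>d+1$. Given any M-estimator, rescale $\chi$ so that the constant in (1) is this $\eta$. We assume:

(M1) $\psi$ and $\chi$ are continuous and nonnegative on $[0,\infty)$, $\psi(0)=\chi(0)=0$, and $\psi$ is bounded.

(M2) $\chi$ is nondecreasing, and $K=\sup\chi$ satisfies $d\eta<K\le\infty$.

(M3) On the interval $J=\{r>0:\chi(r)<K\}=(0,r_*)$, $\chi$ is strictly increasing and $\psi$ is positive.

The lower bound on $K$ is the usual solvability requirement, since (1) implies $Q[\chi]=d\eta$. The conditions admit Huber's monotone score $\psi(r)=\min(r,k)$ with $\chi\propto\min(r^2,k^2)$. They also admit scores that vanish beyond a rejection point $r_*$, and scores that decay at infinity.

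**Definition.** The pair $(\psi,\chi)$ is *minimax* if, for every $P\in\mathcal P$ and every $Q=(1-\eta)P+\eta H$, every solution of (1) satisfies

$$\Delta(m,P)^2\le\frac{d\eta}{1-(d+1)\eta}.$$

Equivalently, (4) holds with $p=d/(N-1)$. By Lemma 1, the pair (2) is minimax.

### 3.2 Axially symmetric distributions

We test a pair on distributions that are symmetric about the first coordinate axis. A point is described by its first coordinate $a$ and its norm $r\ge|a|$. If $d=1$, then $r=|a|$. It is convenient to multiply all masses by $N$, so that the contamination has mass one.

A *configuration* is a finitely supported measure $\lambda$ on the pairs $(a,r)$ such that

$$\lambda\Bigl[\frac ar\,\psi(r)\Bigr]=0,\qquad \lambda\Bigl[\frac{a^2}{r^2}\,\chi(r)\Bigr]=1,\qquad \lambda[\chi]\le d,\qquad |\lambda|+f\le N. \tag{8}$$

Here $|\lambda|$ is the total mass and $f=(d-\lambda[\chi])/K$, with $f=0$ if $K=\infty$. For $c\in\mathbb R$, the *profile* of $\lambda$ at $c$ is the following measure of mass $N$ on the line:

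$$\pi=(a\text{-marginal of }\lambda)+f\,\delta_c+(N-|\lambda|-f)\,\delta_0.$$

The term $f\delta_c$ represents points of the hyperplane $a=c$ that lie very far from the axis. They supply the missing part of the scatter equation.

Configurations form a convex set, and the profile at $c$ is an affine function of the configuration. Fix $r_0\in J$ with $\chi(r_0)>d/N$. Let $\lambda_0$ put mass $1/(2\chi(r_0))$ at each of $(\pm r_0,r_0)$ and mass $(d-1)/\chi(r_0)$ at $(0,r_0)$. This is a configuration with $f=0$ and $|\lambda_0|<N$.

**Lemma 2.** *Let $(\psi,\chi)$ be a minimax pair satisfying (M1)–(M3), and let $\pi$ be a profile. Every measure $\gamma\le\pi$ of mass $N-1$ satisfies*

$$\gamma[a]^2\le d\,\gamma[a^2]. \tag{25}$$

*In particular, if such a $\gamma$ is supported on $\{0,h\}$ with $h\ne0$, then $\gamma(\{h\})\le d$.*

PROOF. Let $\pi$ be the profile of $\lambda$ at $c$, and fix $0<\delta<1$. To $(1-\delta)\lambda+\delta\lambda_0$ add an atom at $(c,R)$ with mass

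$$(1-\delta)\,\frac{d-\lambda[\chi]}{\chi(R)}.$$

The integral of $\chi$ is now exactly $d$. As $R\to\infty$, the mass of the new atom tends to $(1-\delta)f$, and its contributions to the first two integrals in (8) tend to zero.

If $d=1$, the new atom has mass zero and no correction is needed. If $d\ge2$, the three integrals are an invertible linear function of the three masses of $\delta\lambda_0$. A correction of these masses that tends to zero therefore restores the first two equations in (8) and keeps the third integral equal to $d$. For large $R$ the corrected masses are positive and the total mass is less than $N$. Place the remaining mass at the origin.

Spread each atom $(a,r)$ uniformly over $\{x:x_1=a,\ |x|=r\}$ and divide by $N$. By symmetry, $(m,V)=(0,I)$ solves (1) for the resulting distribution $Q$. This $Q$ has bounded support and a nonsingular covariance matrix.

Minimaxity gives (4), with $p=d/(N-1)$, for every $P\in\mathcal P$ with $(1-\eta)P\le Q$. The same inequality holds if $\Sigma_P$ is singular: replace $P$ by $(1-\tau)P+\tau Q$ and let $\tau\downarrow0$. Hence (25) holds for all submeasures of mass $N-1$ of the first marginal of $NQ$.

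These marginals are supported on one fixed finite set, and they converge to $\pi$ as $R\to\infty$ and then $\delta\to0$. So $\gamma$ is a limit of such submeasures, which proves (25). The last assertion is a special case. ∎

### 3.3 Necessity of redescendency

**Theorem 2.** *Let $d\ge1$ and $0<\eta<1/(d+1)$. Every minimax pair satisfying (M1)–(M3) has $K=1$ and $\psi(r)\to0$ as $r\to\infty$.*

PROOF. Put $f=(d-1)/K$ and $M=N-f$. By (M2), $MK>1$. For every $R$ with $M\chi(R)>1$ there are $0\le h<R$ and $0<p<M$ such that

$$p\,\psi(R)=(M-p)\psi(h),\qquad p\,\chi(R)+(M-p)\chi(h)=1. \tag{9}$$

If $\psi(R)=0$, take $h=0$ and $p=1/\chi(R)$. If $\psi(R)>0$, the first equation defines

$$p=\frac{M\psi(h)}{\psi(R)+\psi(h)}.$$

The left side of the second equation is then continuous in $h$. It equals $0$ at $h=0$ and $M\chi(R)>1$ at $h=R$, so there is a solution $0<h<R$.

In both cases $\chi(h)\le1/M<K$. Thus $h$ is bounded independently of $R$, and (M3) ensures $p>0$. The masses $p$ at $(R,R)$ and $M-p$ at $(-h,h)$ form a configuration $\lambda_R$.

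We first note that

$$h>0\quad\text{implies}\quad p>1. \tag{10}$$

Otherwise the profile of $\lambda_R$ at $-h$ has mass $N-p\ge N-1$ at $-h$, and Lemma 2 gives $N-1\le d$, which is false.

Suppose that $K>1$. Then $M>2$, and we can choose $R\in J$ with $\chi(R)>1$. For this $R$ we have $h>0$ and $p\le1/\chi(R)<1$, contrary to (10). Hence $K\le1$. Consequently $f\ge d-1$. Also $p\ge1$ for every admissible $R$, by (10) when $h>0$ and by (9) when $h=0$.

Let $R\to\infty$ along any sequence for which $p\to p_\infty$ and $h\to h_\infty$. In the profile of $\lambda_R$ at $R$, choose $\gamma$ with mass $\min(p+f,N-1)$ at $R$ and the rest at $-h$. Divide (25) by $R^2$ and pass to the limit. This gives $p_\infty+f\le d$, and therefore $p_\infty=1$.

Suppose that $h_\infty>0$. Then eventually $p>1$, and $\delta=1-1/p$ tends to zero. In the profile of $(1-\delta)\lambda_R+\delta\lambda_0$ at $-h$, the atom at $R$ has mass exactly one. Remove it. The remaining measures have uniformly bounded supports and converge to $(N-1)\delta_{-h_\infty}$. Now (25) again gives $N-1\le d$, a contradiction.

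Thus $h_\infty=0$. The second equation in (9) gives $K=1$, and the first gives $\psi(R)\to0$. Every sequence $R\to\infty$ has a subsequence of the kind considered, so the theorem follows. ∎

### 3.4 Uniqueness in dimension at least two

**Theorem 3.** *Let $d\ge2$ and $0<\eta<1/(d+1)$. A pair satisfying (M1)–(M3) is minimax if and only if, for some $c_1,c_2>0$,*

$$\psi(r)=\frac{c_1r}{c_2+r^2},\qquad \chi(r)=\frac{r^2}{c_2+r^2}\qquad(r\ge0). \tag{11}$$

*Its location estimate is then the Student estimate with $\nu=1/\eta-d$.*

PROOF. Replacing $V$ by $c_2V$ turns the equations for (11) into those for (2). Sufficiency therefore follows from Lemma 1.

The proof of necessity has two parts. First we show that $\psi^2$ is proportional to $\chi(1-\chi)$. Then we determine $\chi$.

*Part 1.* By Theorem 2, $K=1$. The function $t=\chi/(1-\chi)$ is thus a homeomorphism from $J$ onto $(0,\infty)$. Define a positive continuous function $L$ by

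$$L(t(r))=\frac{\psi(r)^2}{\chi(r)(1-\chi(r))}.$$

For $k,r\in J$, write

$$\alpha=t(k),\qquad \beta=t(r),\qquad q=\frac{L(\alpha)}{L(\beta)}.$$

Put mass one at $(-k,k)$ and mass $n$ at $(h,r)$, where

$$n=q\,\chi(k)(1+\beta),\qquad h=\frac r{\sqrt{q\alpha\beta}}.$$

Direct substitution gives

$$n\,\frac hr\,\psi(r)=\psi(k),\qquad n\,\frac{h^2}{r^2}\,\chi(r)=1-\chi(k).$$

So the first two equations in (8) hold. Moreover,

$$f=d-\chi(k)(1+q\beta),\qquad n+f=d+(q-1)\chi(k).$$

We have therefore constructed a configuration whenever

$$q\alpha\beta\ge1,\qquad \chi(k)(1+q\beta)\le d,\qquad 1+d+(q-1)\chi(k)\le N. \tag{12}$$

In that case, take its profile at $h$ and remove the unit atom at $-k$. Lemma 2 gives $n+f\le d$, that is, $q\le1$.

Consider the connected open set

$$D=\{(\alpha,\beta):\ \alpha>0,\ 1/\alpha<\beta<d-1+d/\alpha\}.$$

At a point of $D$ where $q=1$, all three inequalities in (12) are strict. They hold throughout a neighborhood, and so $q\le1$ there. By continuity, $q\le1$ also holds near any point where $q<1$. The set $\{q\le1\}$ is thus both open and closed in $D$. It is nonempty, since it contains $(\alpha,\alpha)$ for $1<\alpha<d$. Hence

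$$L(\alpha)\le L(\beta)\qquad\text{whenever}\qquad 1/\alpha\le\beta\le d-1+d/\alpha,$$

the boundary cases following by continuity.

Taking $\beta=1/\alpha$, and then exchanging $\alpha$ and $1/\alpha$, shows that $L(\alpha)=L(1/\alpha)$. It follows that $L(z)\le L(\beta)$ for $z\le\beta\le d-1+dz$, so $L$ is nondecreasing. A nondecreasing function that is invariant under $z\mapsto1/z$ is constant. After multiplying $\psi$ by a constant, we may assume $L\equiv1$.

*Part 2.* Put $g(r)=\sqrt{t(r)}/r$. On $J$ we now have

$$\frac ar\,\psi(r)=a\,g(r)(1-\chi(r)),\qquad \frac{a^2}{r^2}\,\chi(r)=a^2g(r)^2(1-\chi(r)). \tag{13}$$

Fix $r\in J$, and choose $k\in J$ so that $(\alpha,t(r))\in D$, where $\alpha=t(k)$. Any $\alpha$ slightly larger than $1/t(r)$ will do. For $r_1,r_2$ near $r$, set

$$A=\frac{g(r_1)+g(r_2)}2,\qquad B=\frac{g(r_1)^2+g(r_2)^2}2,\qquad h=\frac A{B\sqrt\alpha},\qquad W=\chi(k)\,\frac B{A^2}.$$

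Put mass one at $(-k,k)$ and mass $n_i=W/\{2(1-\chi(r_i))\}$ at $(h,r_i)$ for $i=1,2$. Since

$$WhA=\psi(k),\qquad Wh^2B=1-\chi(k),$$

formula (13) shows that the first two equations in (8) hold.

As $r_1,r_2\to r$, this measure tends to the one in Part 1 with $q=1$, for which (12) is strict. It is therefore a configuration when $r_1,r_2$ are close enough to $r$. Its profile at $h$ has mass

$$n_1+n_2+f=d+W-\chi(k)$$

at $h$. Lemma 2 gives $W\le\chi(k)$, or $B\le A^2$. This forces $g(r_1)=g(r_2)$.

Thus $g$ is locally constant, and hence constant, on $J$. This proves (11) on $J$. If $r_*$ were finite, continuity would give $\chi(r_*)<1=K$, contrary to the definition of $r_*$. So $J=(0,\infty)$. ∎

**Corollary.** *Let $d\ge2$, and let $T$ be a functional that equals the location part of the solution of (1) whenever a solution exists. Suppose that solutions are unique and that $T$ has breakdown point $0<\eta<1/(d+1)$. If the pair, normalized at level $\eta$, satisfies (M1)–(M3) and is not of the form (11), then $T$ is inadmissible:*

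$$b_T\ge b_{S_\eta}\ \text{ everywhere},\qquad b_T(\eta)>b_{S_\eta}(\eta).$$

The first inequality is Theorem 1, and the second follows from Theorem 3.

### 3.5 Minimax scores on the line

Let $d=1$. Extend $\psi$ as an odd function and $\chi$ as an even function. We add the following condition, in which $\psi'(0)=1$ is a normalization.

(M4) $\psi$ and $\chi$ are continuously differentiable on $(-r_*,r_*)$, with $\psi'(0)=1$ and $\chi'>0$ on $J$. The weights $\psi(r)/r$ and $\chi(r)/r^2$ are nonincreasing for $r>0$, and $c_0=\lim_{r\to0}\chi(r)/r^2$ is finite.

Call $h,k\in J$ *conjugate* if $\chi(h)+\chi(k)=1$.

**Theorem 4.** *Let $d=1$ and $0<\eta<1/2$. A pair satisfying (M1)–(M4) is minimax if and only if $K=1$ and*

$$\psi(h)=\psi(k)\ \text{ for all conjugate }h,k,\qquad\quad 2(\psi\chi'-\psi'\chi)=r\chi'\ \text{ on }J. \tag{14}$$

*In this case $\psi$ has no positive zero, and $r\psi(r)\to1/c_0$ as $r\to\infty$.*

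PROOF. *Necessity.* Theorem 2 gives $K=1$. For conjugate $h,k$, put masses

$$n_-=\frac{\psi(h)}{\psi(h)\chi(k)+\psi(k)\chi(h)},\qquad n_+=\frac{\psi(k)}{\psi(h)\chi(k)+\psi(k)\chi(h)}$$

at $-k$ and $h$, respectively. The first two equations in (8) hold.

If $\psi(k)/\psi(h)$ is slightly larger than one, then $n_-<1<n_+<N-1$, and we have a configuration. Removing the atom at $-k$ and mass $1-n_-$ from the origin contradicts Lemma 2. By symmetry, the ratio cannot be slightly smaller than one either. It is continuous along the connected curve of conjugate pairs and equals one when $h=k$. Hence it is identically one.

Fix conjugate $h,k$. For $n$ near one, the implicit function theorem gives differentiable solutions $\theta(n),z(n)$ of

$$(N-1-n)\psi(\theta)+n\psi(z)=\psi(h),\qquad (N-1-n)\chi(\theta)+n\chi(z)=\chi(h),$$

with $\theta(1)=0$ and $z(1)=h$. Indeed, the Jacobian determinant at this point is $(N-2)\chi'(h)>0$. Differentiation gives

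$$z'(1)=-\frac{\chi(h)}{\chi'(h)},\qquad (N-2)\,\theta'(1)=-\frac{(\psi\chi'-\psi'\chi)(h)}{\chi'(h)}.$$

The masses $1$, $n$ and $N-1-n$ at $-k$, $z$ and $\theta$ form a configuration. By Lemma 2,

$$\frac{\{(N-1-n)\theta+nz\}^2}{(N-1-n)\theta^2+nz^2}\le1,$$

with equality at $n=1$. The derivative of the left side at $n=1$ must therefore vanish. It equals $1+2(N-2)\theta'(1)/h$, which gives the second equation in (14).

*Consequences of (14).* Suppose that $K=1$ and (14) holds. Put $s(r)=(\psi(r)-r/2)/\chi(r)$. The differential equation gives

$$\psi'=s\chi',\qquad s'=-\frac1{2\chi}. \tag{15}$$

Thus $s$ is the derivative of $\psi$ with respect to $\chi$. The first condition in (14) then implies $s(k)=-s(h)$ for conjugate $h,k$. Consequently,

$$\frac k2=\psi(k)-s(k)\chi(k)=\psi(h)+s(h)(1-\chi(h))=\frac h2+s(h). \tag{16}$$

As $h\to0$, we have $\psi(h)\sim h$ and $s(h)\sim1/(2c_0h)$. By (16), $k\sim1/(c_0h)$. Hence $r_*=\infty$, so $\psi$ has no positive zero, and $\psi(k)=\psi(h)\sim1/(c_0k)$.

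*Sufficiency.* For conjugate $h,k$ and all real $a$, we claim that

$$\psi(a)-s(h)\chi(a)\ \ge\ \max\Bigl\{a-\frac{a^2}{2h},\ -\frac k2\Bigr\}. \tag{17}$$

For the first bound, fix $a\neq0$. By (15), the difference of the two sides has derivative

$$\frac{\chi(a)}{2\chi(h)}-\frac{a^2}{2h^2}$$

with respect to $h$. Since $\chi(r)/r^2$ is nonincreasing, the minimum is attained at $h=|a|$. The difference there is zero if $a>0$, and is $2(|a|-\psi(|a|))\ge0$ if $a<0$.

For the second bound, it suffices to take $a=-b\le0$. The left side of (17) is then $-\{\psi(b)-s(k)\chi(b)\}$. The expression in braces has derivative $(s(b)-s(k))\chi'(b)$. Its maximum is therefore attained at $b=k$ and equals $k/2$.

Now let $(m,V)$ solve (1), and use the standardized coordinate $a=y$. Put $G=(N-1)P$ and $E=NQ-G$, so that $E$ has mass one. Equations (1) give $(G+E)[\psi-s(h)\chi]=-s(h)$. By (17) and (16),

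$$G[a]-\frac{G[a^2]}{2h}\le G[\psi-s(h)\chi]\le-s(h)+\frac k2=\frac h2.$$

Choose $h=G[a^2]^{1/2}$, and apply the same argument to $-a$. We obtain $G[a]^2\le G[a^2]$, which is (4) with $p=1/(N-1)$. ∎

**Example 2.** *Put $\psi(r)=r-r^2/2$ and $\chi(r)=r^2/2$ for $0\le r\le1$. For $r\ge1$, write $r=2/h+h-2$ with $0<h\le1$, and put*

$$\psi(r)=h-\frac{h^2}2,\qquad \chi(r)=1-\frac{h^2}2.$$

*Then $s(r)=1/r-1$ on the first interval and $s(r)=1-1/h$ on the second, so (15) and (14) hold. Monotonicity of $\chi(r)/r^2$ on the second interval reduces to $(1-h)(2+2h-h^2)\ge0$. The other conditions are immediate. This pair is minimax for every $0<\eta<1/2$ and is not of Student type. The restriction $d\ge2$ in Theorem 3 is therefore necessary.*

## 4 Concluding Remarks

Both questions of Shevlyakov *et al.* (2008) have an affirmative answer within Huber's bias theory. On the finite variance class, a minimax M-estimator satisfying (M1)–(M3) has to redescend. In dimension at least two, and on the line under (M4), it has to do so at the rate $1/r$, so a rejection point is excluded. In particular, the univariate minimax scores of Theorem 4 are square integrable. The property that underlies finite variance sensitivity is thus obtained as a conclusion.

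The Student likelihood is usually motivated by a heavy-tailed model for the data. Theorems 1 and 3 give it a justification that uses no such model. The degrees of freedom specify the contamination to be tolerated, $1/(\nu+d)$. Once this is chosen, no functional has a smaller maximal bias at any level. The low breakdown point in high dimension cannot be avoided under this criterion, because $\mathcal P$ contains distributions that put almost all their mass on a hyperplane.

Theorem 1 applies to arbitrary functionals. Theorems 2–4 concern equations of the form (1), with the bias taken over all their solutions. They do not cover the endpoint $\nu=1$ or estimators with a nonmonotone scatter score, such as S-estimators. All results concern the bias for the mean of a possibly skewed distribution, and we make no optimality claim for symmetric models or for the asymptotic variance.

## References

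Adrover, J.G. (1998), Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution, *Ann. Statist.*, **26**, 2301-2320.

Andrews, D.F., Bickel, P.J., Hampel, F.R., Huber, P.J., Rogers, W.H. and Tukey, J.W. (1972), *Robust Estimates of Location*, (Princeton Univ. Press, Princeton).

Chen, H., Sridharan, D.N. and Steurer, D. (2024), Outlier-robust mean estimation near the breakdown point via sum-of-squares, arXiv:2411.14305.

Chen, Z. and Cherapanamjeri, Y. (2023), Statistical barriers to affine-equivariant estimation, arXiv:2310.10758.

Collins, J.R. (1976), Robust estimation of a location parameter in the presence of asymmetry, *Ann. Statist.*, **4**, 68-85.

Dudley, R.M., Sidenko, S. and Wang, Z. (2009), Differentiability of $t$-functionals of location and scatter, *Ann. Statist.*, **37**, 939-960. Theorem numbering follows arXiv:0801.3052.

Dümbgen, L. and Tyler, D.E. (2005), On the breakdown properties of some multivariate M-functionals, *Scand. J. Statist.*, **32**, 247-264.

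Gupta, S., Hopkins, S.B. and Price, E. (2024), Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation, arXiv:2311.13010.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A. (1986), *Robust Statistics. The Approach Based on Influence Functions*, (John Wiley, New York).

Huber, P.J. (1964), Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73-101.

Kent, J.T. and Tyler, D.E. (1991), Redescending M-estimates of multivariate location and scatter, *Ann. Statist.*, **19**, 2102-2119.

Lange, K.L., Little, R.J.A. and Taylor, J.M.G. (1989), Robust statistical modeling using the $t$ distribution, *J. Amer. Statist. Assoc.*, **84**, 881-896.

Maronna, R.A. (1976), Robust M-estimators of multivariate location and scatter, *Ann. Statist.*, **4**, 51-67.

Shevlyakov, G., Morgenthaler, S. and Shurygin, A. (2008), Redescending M-estimators, *J. Statist. Plann. Inference*, **138**, 2906-2917.
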